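# Randomized Newton methods and sharp rate exponents for two classes of nonsmooth equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of $n$ equations in $n$ unknowns formed by max-type functions or by their smooth compositions. The maxima are taken over arbitrary compact index sets, the data have Hölder continuous derivatives, and Gao's nonsingularity condition holds at the solution. Near the solution, Gao's Newton method is shown to reduce the error by the factor $(Ck^{-2/(n+1)})^k$ in $k$ steps, with $C$ independent of the number of pieces. No deterministic method that sees only the active pieces has a better exponent in the worst case. Linearizing at a random nearby point makes the ratios of successive errors summable in every dimension. A safeguarded variant, which uses known regularity bounds, reaches the error $k^{-(1-o(1))k}$ almost surely with $(1+o(1))k$ evaluations, from a ball whose radius is determined by these bounds. This exponent is optimal among randomized methods that see only the active pieces.

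*Keywords:* nonsmooth equations, Newton method, randomized method, max-type function, composite function, rate of convergence, lower bound

*MSC 2020:* 65H10, 90C30, 49J52, 65Y20

## 1. Introduction

A locally Lipschitzian system $H(x)=0$, $H\colon\mathbb R^n\to\mathbb R^n$, is commonly solved by the iteration

$$x^{k+1}=x^k-W_k^{-1}H(x^k),\tag{1.1}$$

where $W_k$ stands in for the Jacobian, see [9], [14]. Gao [8] considered $H=G\circ F$, with $G$ smooth and each component of $F$ a maximum of finitely many smooth functions, called pieces. His matrix $W_k$ is obtained by the chain rule from any pieces active at $x^k$. His main theorem [8, Theorem 3.1] assumes that all such matrices at the solution are nonsingular. It asserts local Q-superlinear convergence of (1.1), and local Q-linear convergence when the gradients are slightly perturbed.

For finitely many pieces with Lipschitzian derivatives, the convergence is eventually quadratic [9]. That estimate applies only after every piece inactive at the solution has dropped out. This may take long if the pieces are numerous, and may never happen if there are infinitely many. For compact index sets, superlinear convergence follows from semismoothness [11], [14]; see [2] for Bellman equations. These results give no rate. Orders greater than one are known under additional structure, such as subanalyticity [3] or regular dependence of the maximizers on $x$ [13], [17].

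The results closest to ours concern one variable. Radzik's analysis of the Newton method for a scalar convex equation [15] yields iteration counts of the form $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. Summability of the relative Newton errors and the minimax question for monotone concave functions are treated in [19]. We claim no novelty for that case.

In other directions, nonsingularity has been replaced by error bounds [5], [7], and linear subproblems by nonsmooth models of the whole system [16]. We keep Gao's nonsingularity condition and his linear subproblems. For arbitrary compact index sets and data with Hölder continuous derivatives, we prove the following.

1. Near the solution, the ratios of successive errors of Gao's method belong to $\ell^{(n+1)/2}$ (Theorem 3.1, which contains Gao's theorem). Up to constant factors, every positive sequence in this space occurs. No deterministic method that sees only the active pieces has a better worst-case exponent (Theorem 2.1).
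2. Near the solution, a random displacement of the point of linearization puts the ratios into $\ell^1$ almost surely. This costs one more evaluation of $H$ per step (Theorem 3.2).
3. Given regularity bounds on a ball, a safeguarded variant has the same rate up to logarithmic factors in the base, with asymptotically one evaluation per step. Its radius of convergence depends only on these bounds (Theorem 3.3). No randomized method that sees only the active pieces has a better exponent (Theorem 2.2).

The rate constants do not depend on the number of pieces, so the estimates also have content for finite index sets. On a model class, the number of evaluations needed for accuracy $\varepsilon$ is asymptotic to $\frac{n+1}{2}\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ without randomization and to $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ with it (Corollary 3.1).

Several tools are borrowed. Sequences whose terms are separated from the convex hull of the preceding terms were studied in [1]. Passing to an outer ball in convex approximation goes back to Dudley [6], and the volume of a parallel body serves as a potential in [10]. The lower bounds use resisting oracles [12] and Yao's averaging principle [18]. Differentiation at random nearby points is familiar from gradient sampling [4].

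Section 2 contains the basic estimates for max-type functions and the lower bounds. Section 3 gives the convergence theorems for smooth compositions. We first fix some terminology.

The norm $\|\cdot\|$ is Euclidean, $B(x,r)$ is the closed ball, and $\kappa_n$ is the volume of the unit ball in $\mathbb R^n$, with $\kappa_0=1$. Comparison with a double cone and with a cylinder gives $2\kappa_{n-1}/n\le\kappa_n\le2\kappa_{n-1}$. The $\ell^r$ norm of a sequence is $\|\cdot\|_r$, and throughout

$$p=\frac{n+1}{2}.$$

For iterates $x^k$ and a solution $x^*$ put $d_k=\|x^k-x^*\|$ and $q_k=d_{k+1}/d_k$. If $d_k=0$, the ratios are set to zero from then on. By the inequality of arithmetic and geometric means,

$$d_k\le\big(\|q\|_r\,k^{-1/r}\big)^kd_0,\qquad k\ge1,\ r\ge1.\tag{1.2}$$

All choices made within randomized methods are assumed measurable.

## 2. Equations of max-type functions

Let $J_1,\dots,J_m$ be nonempty compact metric spaces. Let $f_{ij}(x)$ and $\nabla f_{ij}(x)$ be continuous in $(j,x)\in J_i\times\mathbb R^n$. Following [8], put

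$$f_i(x)=\max_{j\in J_i}f_{ij}(x),\qquad F=(f_1,\dots,f_m)^T,\qquad J_i(x)=\{j\in J_i\mid f_{ij}(x)=f_i(x)\},$$

$$\partial_*F(x)=\{(\nabla f_{1j_1}(x),\dots,\nabla f_{mj_m}(x))^T\mid j_i\in J_i(x),\ i=1,\dots,m\}.$$

For $m=n$, the Newton method for the equations $F(x)=0$ is

$$x^{k+1}=x^k-V_k^{-1}F(x^k),\qquad V_k\in\partial_*F(x^k).\tag{2.1}$$

The first three lemmas hold for every $m$. Fix a point $x^*$ and a ball $B=B(x^*,R)$. By compactness there are $L>0$ and a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$ such that, for all $i,j$,

$$\|\nabla f_{ij}(x)\|\le L,\qquad\|\nabla f_{ij}(x)-\nabla f_{ij}(y)\|\le\omega(\|x-y\|),\qquad x,y\in B.\tag{2.2}$$

Put $\Omega=\sum_{k\ge0}\omega(2^{-k}R)$. One can take $\Omega<\infty$ if the gradients are Hölder continuous uniformly in $j$. We call $c_{ij}=f_i(x^*)-f_{ij}(x^*)\ge0$ the *slack* of a piece, and define

$$s_i(x)=\max_{j\in J_i(x)}c_{ij},\qquad s(x)=\sum_{i=1}^ms_i(x).$$

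The function $s$ is upper semicontinuous, hence measurable.

**Lemma 2.1.** *If $\|x-x^*\|\le t\le R$ and $V\in\partial_*F(x)$, then $s(x)\le2mLt$ and*

$$\|F(x)-F(x^*)-V(x-x^*)\|\le s(x)+mt\omega(t).$$

*Proof.* For $j\in J_i(x)$ we have $c_{ij}=[f_i(x^*)-f_i(x)]+[f_{ij}(x)-f_{ij}(x^*)]\le2Lt$. The corresponding component of the vector to be estimated is

$$-c_{ij}+\big[f_{ij}(x)-f_{ij}(x^*)-\nabla f_{ij}(x)^T(x-x^*)\big].$$

The bracket is at most $t\omega(t)$ in absolute value. □

The next lemma limits the number of scales at which an active piece can have a large slack.

**Lemma 2.2.** *Let $(t_k)$ be a finite or infinite sequence of positive numbers with*

$$t_0\le R,\qquad t_{k+1}\le t_k/2,\tag{2.3}$$

*and let $x^k\in B(x^*,t_k)$. Then there are numbers $a_k\ge0$ such that*

$$s(x^k)\le t_k\big(a_k+8m\omega(t_k)\big),\qquad\|a\|_p\le288mL.$$

*In particular, $s(x)=o(\|x-x^*\|)$ as $x\to x^*$.*

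*Proof.* By the triangle inequality in $\ell^p$ it suffices to treat $m=1$, and we omit the index $i$. Put $v_j=\nabla f_j(x^*)$ and $\sigma_k=s(x^k)$. Choose a piece $j_k$ active at $x^k$ with slack $\sigma_k$. Expanding the inequality $f_{j_k}(x^k)\ge f_l(x^k)$ at $x^*$ gives

$$(v_{j_k}-v_l)^T(x^k-x^*)\ge\sigma_k-c_l-2t_k\omega(t_k),\qquad l\in J.\tag{2.4}$$

Set $a_k=\sigma_k/t_k$ if $\sigma_k>8t_k\omega(t_k)$, and $a_k=0$ otherwise. It remains to bound $\|a\|_p$. For $\nu\in\mathbb Z$ define

$$K_\nu=\operatorname{conv}\{v_l\mid c_l\le2^\nu\},\qquad\eta_\nu=\max_{v\in K_{\nu+1}}\operatorname{dist}(v,K_{\nu-1}),$$

$$I_\nu=\{k\mid a_k>0,\ 2^\nu<\sigma_k\le2^{\nu+1}\}.$$

The sets $K_\nu$ are nonempty, compact, increasing in $\nu$ and contained in $B(0,L)$. Thus $\eta_\nu\le D:=2L$.

Let $k\in I_\nu$. Then $v_{j_k}\in K_{\nu+1}$, and (2.4) yields

$$(v_{j_k}-w)^T(x^k-x^*)\ge\sigma_k/4\qquad\forall w\in K_{\nu-1}.$$

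Hence $a_k\le4\eta_\nu$. In particular $t_k\ge2^\nu/(8L)$, so $I_\nu$ is finite. If $k'$ is its largest element, then $a_k\le2\cdot2^{k-k'}a_{k'}$ for $k\in I_\nu$. Therefore

$$\sum_{k\in I_\nu}a_k^p\le\Big(\sum_{k\in I_\nu}a_k\Big)^p\le(16\eta_\nu)^p.\tag{2.5}$$

Let $\phi_\nu$ be the volume of $K_\nu+B(0,D)$. If $\eta_\nu>0$, there are $v\in K_{\nu+1}$ and a unit vector $u$ with $u^Tw\le u^Tv-\eta_\nu$ for all $w\in K_{\nu-1}$. The cap

$$\{y\in B(v,D)\mid u^T(y-v)>D-\eta_\nu\}$$

lies in $K_{\nu+1}+B(0,D)$ and misses $K_{\nu-1}+B(0,D)$. It contains the interior of a cone of height $\eta_\nu$ and base radius $\sqrt{D\eta_\nu}$. Consequently

$$\phi_{\nu+1}-\phi_{\nu-1}\ge\frac{\kappa_{n-1}}nD^n\Big(\frac{\eta_\nu}D\Big)^p.$$

The left-hand sides sum to at most $2\kappa_n(3L)^n$. Thus

$$\sum_\nu(\eta_\nu/D)^p\le4n(3/2)^n\le3^{n+1}=9^p.$$

With (2.5) this gives $\|a\|_p\le16\cdot9D=288L$.

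If the last assertion failed, $s(x^k)/\|x^k-x^*\|$ would stay away from zero along a sequence with $t_k=\|x^k-x^*\|$ satisfying (2.3). This contradicts $a_k\to0$ and $\omega(t_k)\to0$. □

After averaging, the exponent no longer depends on $n$.

**Lemma 2.3.** *Let $\bar s(t)$ be the mean value of $s$ over $B(x^*,t)$. Every sequence of positive numbers satisfying (2.3) obeys*

$$\sum_k\frac{\bar s(t_k)}{t_k}\le m(288L+8\Omega).$$

*Proof.* Fix $u$ with $0<\|u\|\le1$. Restrict all pieces to the line $x^*+\mathbb Ru$, parametrized by arc length. The slacks and active sets are unchanged, and (2.2) remains valid. Lemma 2.2 in dimension one, where the exponent equals $1$, gives

$$\sum_k\frac{s(x^*+t_ku)}{t_k}\le m(288L+8\Omega).$$

Now average over $u\in B(0,1)$. □

We next introduce a model class. Let $m=n$, let $e_1,\dots,e_n$ be the coordinate vectors, and fix $0<\delta\le1/(8\sqrt n)$. Denote by $\mathcal P_\delta$ the class of systems $F(x)=0$ which have a solution $x^*\in B(0,1)$ and whose pieces are affine with $\|\nabla f_{ij}-e_i\|\le\delta$.

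For these systems, $F(x)-x$ has Lipschitz constant at most $1/8$. So the solution is unique, and $\|V^{-1}\|\le8/7$ for all $V\in\partial_*F(x)$. We may take $L=2$, $\omega=0$ and any $R$. Comparing a piece active at $x$ with one active at $x^*$ shows that

$$c_{ij}\le2\delta\|x-x^*\|,\qquad j\in J_i(x).\tag{2.6}$$

If $V_k$ is formed from the pieces $j_1,\dots,j_n$, then (2.1) gives

$$x^{k+1}-x^*=V_k^{-1}(c_{1j_1},\dots,c_{nj_n})^T,\qquad d_{k+1}\le\tfrac{16}7\sqrt n\,\delta\,d_k\le\tfrac27d_k.\tag{2.7}$$

A *deterministic local method* produces points $x^0,x^1,\dots$. Each $x^k$ is an arbitrary function of the germs of $F$ at $x^0,\dots,x^{k-1}$ and of the pieces active at these points. A *randomized local method* may also use a random seed independent of $F$. Here every point of evaluation counts as an iterate. The method (2.1), with any fixed rule for choosing $V_k$, is local, and so are its variants with line searches, bundles or finite differences.

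**Lemma 2.4.** *Let $K_1,\dots,K_n\subset B(0,\delta)$ be nonempty compact convex sets with support functions $\psi_i$. Let $u_0\in\mathbb R^n$ and $r>0$. There is $u\in B(u_0,r)$ such that, for all $i$ and all $\eta>0$, the cap $\{v\in K_i\mid v^Tu\ge\psi_i(u)-\eta\}$ has diameter at most $4\sqrt{n\delta\eta/r}$.*

*Proof.* We use the standard device of touching a convex function by a paraboloid. The function $\psi=\sum_i\psi_i$ has Lipschitz constant at most $n\delta$. Put $M=n\delta/r$, and let $u$ maximize $\psi(\cdot)-M\|\cdot-u_0\|^2$. Comparison with $u_0$ gives $\|u-u_0\|\le r$. Comparison with $u\pm y$ gives

$$\sum_i\big[\psi_i(u+y)+\psi_i(u-y)-2\psi_i(u)\big]\le2M\|y\|^2.$$

Each bracket is nonnegative, so each obeys this bound. For $v,w$ in the $i$-th cap, the $i$-th bracket is at least $(v-w)^Ty-2\eta$. Taking $y=(v-w)/(4M)$ yields $\|v-w\|^2\le16M\eta$. □

**Theorem 2.1.** *Put $\theta=\delta/(512n)$.*

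(1) *On every system in $\mathcal P_\delta$ and from every starting point, the method (2.1) satisfies $\|q\|_p\le660n$.*

(2) *Let $\alpha_k>0$, $\|\alpha\|_p\le1$ and $\rho_k=\theta^k\alpha_0\cdots\alpha_{k-1}$. For every deterministic local method there is a system in $\mathcal P_\delta$ on which $d_k\ge\rho_k/8$ for all $k$. If the method is (2.1) with $x^0=0$, then also $d_k\le7\sqrt n\,\rho_k$, so that $q_k/\alpha_k$ lies between two positive constants.*

(3) *For every deterministic local method and every $N$, there is a system in $\mathcal P_\delta$ with $N+2$ pieces in each equation on which*

$$d_k\ge\tfrac18\big(\theta(N+1)^{-1/p}\big)^k,\qquad0\le k\le N.$$

*Proof.* (1) By (2.7), Lemma 2.2 applies with $t_k=d_k$, and $q_k\le\frac87s(x^k)/d_k\le\frac87a_k$. Hence $\|q\|_p\le\frac87\cdot576n\le660n$.

(2) We build the system while the method runs. At stage $k$ we have a ball $B_k=B(z_k,\rho_k)$ of possible solutions and compact convex sets $K_{ik}$, $i=1,\dots,n$. Initially $z_0=0$ and $K_{i0}=B(0,\delta)$.

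Given $x^k$, choose $\bar z$ with $\|\bar z-z_k\|=\rho_k/2$ and $\|x^k-\bar z\|\ge\rho_k/2$. Apply Lemma 2.4 to the sets $K_{ik}$ with $u_0=x^k-\bar z$ and $r=\rho_k/4$. With the resulting $u$, put $z_{k+1}=x^k-u$. Then $\|u\|\ge\rho_k/4$ and $\|z_{k+1}-z_k\|\le3\rho_k/4$. Since $\rho_{k+1}\le\rho_k/8$,

$$B_{k+1}\subset B_k,\qquad\operatorname{dist}(x^k,B_{k+1})\ge\rho_k/8.\tag{2.8}$$

Let $v_{ik}$ maximize $v^Tu$ over $K_{ik}$, and define

$$f_{ik}(x)=(e_i+v_{ik})^T(x-z_{k+1})-4\rho_{k+1},$$

$$K_{i,k+1}=\{v\in K_{ik}\mid v^Tu\le v_{ik}^Tu-8\rho_{k+1}\}.$$

At $x^k$ the method is given the germs and the active pieces of the functions $\max_{l\le k}f_{il}$.

We check that the sets stay nonempty. By Lemma 2.4, the part removed from $K_{ik}$ has diameter at most $4\sqrt{32n\delta\theta\alpha_k}=\delta\sqrt{\alpha_k}$. Its width in the direction $u$ is at most $8\rho_{k+1}/\|u\|\le\delta\alpha_k/(16n)$. Its volume is therefore at most

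$$\frac{\kappa_{n-1}}{16n}\delta^n\alpha_k^p\le\frac1{32}\kappa_n\delta^n\alpha_k^p.$$

Thus at most $1/32$ of the volume of $K_{i0}$ is ever removed.

For $z\in B_{k+1}$ and $\|v\|\le\delta$ we have $|(e_i+v)^T(z-z_{k+1})|\le2\rho_{k+1}$. It follows that, for $z\in B_{k+1}$,

$$-6\rho_{k+1}\le f_{ik}(z)\le-2\rho_{k+1},\tag{2.9}$$

$$(e_i+v)^T(x^k-z)\le f_{ik}(x^k)-2\rho_{k+1}\qquad\forall v\in K_{i,k+1}.\tag{2.10}$$

Let $x^*$ be the common point of the balls $B_k$. As the pieces of $f_i$ take all $f_{ik}$, together with the functions $(e_i+v)^T(x-x^*)$ for $v\in\bigcap_kK_{ik}$. This family is compact, because every accumulation point of the sequence $(f_{ik})_k$ is of the latter form. By (2.9), $F(x^*)=0$, so the system belongs to $\mathcal P_\delta$.

By (2.10), every piece other than $f_{i0},\dots,f_{ik}$ is at most $f_{ik}(x^k)-2\rho_{k+1}$ at $x^k$. The pieces have a common Lipschitz constant, so $f_i=\max_{l\le k}f_{il}$ near $x^k$. All answers given to the method were therefore correct for the final system, and (2.8) gives $d_k\ge\rho_k/8$.

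For the method (2.1), we show by induction that $f_{ik}$ is the only piece of $f_i$ active at $x^k$. This is clear for $k=0$. If it holds for $k$, then (2.7) and (2.9) give

$$d_{k+1}\le\tfrac{48}7\sqrt n\,\rho_{k+1}\le7\sqrt n\,\rho_{k+1}.$$

By (2.6), a piece active at $x^{k+1}$ has slack at most $\frac74\rho_{k+1}$. By (2.9) it is none of $f_{i0},\dots,f_{ik}$, so it is $f_{i,k+1}$. Since $d_0\le1$, the upper bound holds for all $k$.

(3) Carry out the stages $k=0,\dots,N$ with $\alpha_k=(N+1)^{-1/p}$. Put $x^*=z_{N+1}$, and add to $f_i$ one piece $(e_i+v)^T(x-x^*)$ with $v\in K_{i,N+1}$. The verification is the same. □

This construction chooses the solution after seeing the points $x^k$. Against randomized methods the system must be fixed in advance, and the bound is smaller.

**Theorem 2.2.** *There is $c>0$, depending only on $\delta$, with the following property. For every randomized local method and every $N\ge3$, there is a system in $\mathcal P_\delta$ with finite index sets on which, with probability at least $1/2$,*

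$$\min_{k\le N}d_k\ge\Big(\frac c{N\ln N}\Big)^N.$$

*Proof.* Put

$$\chi=\frac1{4\ln N},\qquad M=\Big\lceil\frac{N+1}{1-2\chi}\Big\rceil,\qquad\rho=\frac{\chi\delta}{8M}.$$

Let $\zeta_0,\dots,\zeta_{M-1}$ be independent and uniform on $[-\frac12,\frac12]$. Set $z_l=\sum_{j\le l}\rho^j\zeta_j$ and $z^*=z_{M-1}$. Then $|z^*|\le1$, and $|z_{l'}-z_l|\le\rho^{l+1}$ for $l'\ge l$. Define

$$\varphi_l(t)=t-z_l+\delta(1-l/M)|t-z_l|-2\rho^{l+1}\quad(0\le l<M),\qquad\varphi_M(t)=t-z^*.$$

Take $f_1(x)=\max_l\varphi_l(x_1)$ and $f_i(x)=x_i$ for $i\ge2$. Since $\varphi_l(z^*)\le0$ for all $l$, this system belongs to $\mathcal P_\delta$ and has the solution $z^*e_1$.

For $l'>l$ we have

$$\varphi_{l'}(t)\le\varphi_l(t)-\frac\delta M|t-z_l|+4\rho^{l+1}.$$

Say that $x$ *misses* $z_l$ if $|x_1-z_l|>4M\rho^{l+1}/\delta$, and that it *hits* $z_l$ otherwise. After a miss, the germ of $F$ at $x$ and the active pieces are determined by $z_0,\dots,z_l$. Moreover, $\|x-x^*\|\ge\rho^M$ in that case.

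Fix the seed of the method, and uncover $z_0,z_1,\dots$ in order as follows. For each point produced by the method, uncover new numbers $z_l$ one at a time until the point misses one of them. The next point is then determined by the numbers already uncovered. Stop when all $M$ numbers are uncovered.

Given the earlier numbers, $z_l$ is uniform on an interval of length $\rho^l$. It is therefore hit with conditional probability at most $8M\rho/\delta=\chi$. By Markov's inequality, with probability at least $1/2$ there are at most $2\chi M$ hits, and hence at least $N+1$ misses. Then each of $x^0,\dots,x^N$ misses some $z_l$, and $\min_{k\le N}d_k\ge\rho^M$.

By Fubini's theorem, some fixed choice of the $\zeta_l$ gives this inequality for a set of seeds of probability at least $1/2$. Finally, $M=N+O(N/\ln N)$ and $\ln(1/\rho)=\ln(N\ln N)+O(1)$, with constants depending only on $\delta$. Hence $M\ln(1/\rho)\le N\ln(N\ln N)+O(N)$. □

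## 3. Equations of smooth compositions of max-type functions

Let $F\colon\mathbb R^n\to\mathbb R^m$ be as in Section 2, and let $G\colon\mathbb R^m\to\mathbb R^n$ be continuously differentiable with Jacobian $JG$. We consider

$$H(x):=G(F(x))=0\tag{3.1}$$

and write $\mathcal W(x)=JG(F(x))\,\partial_*F(x)$. Since the index sets may be infinite, (3.1) covers locally every system whose components are differences of finite convex functions.

Let $x^*$ be a solution and $B=B(x^*,R)$. The map $F$ is Lipschitzian on $B$. Hence, after enlarging $\omega$, we can find $\gamma,\Lambda>0$ such that, for $x\in B$,

$$\begin{gathered}\|JG(F(x))\|\le\gamma,\qquad\|H(x)\|\le\Lambda\|x-x^*\|,\\\|H(x)-JG(F(x))(F(x)-F(x^*))\|\le\gamma\|x-x^*\|\,\omega(\|x-x^*\|).\end{gathered}\tag{3.2}$$

From now on $\Omega$ refers to the enlarged $\omega$. It can be taken finite if $JG$ and the $\nabla f_{ij}$ are locally Hölder continuous, uniformly in $j$. Lemma 2.1 and (3.2) give

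$$\|H(x)-W(x-x^*)\|\le\gamma\big[s(x)+(m+1)t\omega(t)\big]\tag{3.3}$$

for $W\in\mathcal W(x)$ and $\|x-x^*\|\le t\le R$.

Gao's approximate Newton method is

$$x^{k+1}=x^k-\big(JG(F(x^k))U_k\big)^{-1}H(x^k),\tag{3.4}$$

where $\|U_k-V_k\|\le\Delta_k$ for some $V_k\in\partial_*F(x^k)$. We propose the following randomized version, with a parameter $\tau>0$:

$$\begin{gathered}y^k\text{ is drawn uniformly from }B\big(x^k,\tau\|H(x^k)\|\big),\\x^{k+1}=y^k-\big(JG(F(y^k))U_k\big)^{-1}H(y^k),\end{gathered}\tag{3.5}$$

where $\|U_k-V_k\|\le\Delta_k$ for some $V_k\in\partial_*F(y^k)$. The $\Delta_k$ are given numbers, and $\Delta_k=0$ gives the exact methods.

**Lemma 3.1.** *If all $W\in\mathcal W(x^*)$ are nonsingular, then for sufficiently small $R$ there is $\beta>0$ such that*

$$\|W^{-1}\|\le\beta\quad\forall W\in\mathcal W(x),\qquad\|x-x^*\|\le\beta\|H(x)\|,\qquad x\in B.\tag{3.6}$$

*Proof.* Let $x_l\to x^*$ and $W_l\in\mathcal W(x_l)$. Along a subsequence, the indices defining $W_l$ converge to indices active at $x^*$, so $W_l$ converges to an element of $\mathcal W(x^*)$. Hence the smallest singular values of $W_l$ cannot tend to zero, and $\|W^{-1}\|\le\beta_0$ near $x^*$ for some $\beta_0$. By (3.3) and Lemma 2.2,

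$$\|x-x^*\|\le\beta_0\|H(x)\|+o(\|x-x^*\|).$$

Take $\beta=2\beta_0$. □

**Lemma 3.2.** *Assume (3.6). Let $\|x-x^*\|\le t\le R$, $V\in\partial_*F(x)$ and $\|U-V\|\le\Delta\le1/(2\beta\gamma)$. Then $x^+=x-(JG(F(x))U)^{-1}H(x)$ is defined, and*

$$\|x^+-x^*\|\le2\beta\gamma\big[s(x)+(m+1)t\omega(t)+\Delta t\big].\tag{3.7}$$

*For each $\mu\ge1$ there is $\varepsilon_\mu\in(0,R]$ such that $\|x-x^*\|\le\varepsilon_\mu$ and $\Delta\le1/(6\beta\gamma\mu)$ imply*

$$\|x^+-x^*\|\le\frac1{2\mu}\|x-x^*\|.\tag{3.8}$$

*Proof.* The matrix $\widetilde W=JG(F(x))U$ differs from an element of $\mathcal W(x)$ by at most $\gamma\Delta\le1/(2\beta)$ in norm. Hence $\|\widetilde W^{-1}\|\le2\beta$. Now (3.7) follows from (3.3) and the identity $\widetilde W(x^+-x^*)=\widetilde W(x-x^*)-H(x)$.

For (3.8) take $t=\|x-x^*\|$. The last term of (3.7) contributes at most $t/(3\mu)$, and the others are $o(t)$ by Lemma 2.2. □

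In the next two theorems, $R$ and $\beta$ are as in Lemma 3.1, and

$$C_0=2\beta\gamma m(288L+10\Omega).$$

**Theorem 3.1.** *Suppose that all $W\in\mathcal W(x^*)$ are nonsingular. There is $\varepsilon>0$ such that, if $d_0\le\varepsilon$ and $\Delta_k\le1/(6\beta\gamma)$, then the method (3.4) is well defined, $q_k\le1/2$, and*

$$q_k\le2\beta\gamma\big[a_k+10m\omega(2^{-k}R)+\Delta_k\big]\quad\text{with}\quad\|a\|_p\le288mL.\tag{3.9}$$

*In particular, the convergence is Q-superlinear if $\Delta_k\to0$. If $C=C_0+2\beta\gamma\|(\Delta_k)\|_p$ is finite, then $\|q\|_p\le C$ and*

$$d_k\le\big(Ck^{-2/(n+1)}\big)^kd_0,\qquad k\ge1.$$

*Proof.* Take $\varepsilon=\varepsilon_1$. By (3.8) and induction, the method is well defined and $d_{k+1}\le d_k/2$. Apply Lemma 2.2 with $t_k=d_k$, as long as $d_k>0$, and substitute into (3.7). Since $9m+1\le10m$, this gives (3.9). The rest follows from the triangle inequality in $\ell^p$ and (1.2). □

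For finite index sets this contains [8, Theorems 2.1 and 3.1]. By Theorem 2.1, the space $\ell^p$ cannot be reduced. The next theorem shows that randomization replaces it by $\ell^1$.

**Theorem 3.2.** *Suppose that all $W\in\mathcal W(x^*)$ are nonsingular. Let $\tau>0$ and $\mu=1+\tau\Lambda$. There is $\varepsilon>0$ such that, if $d_0\le\varepsilon$ and $\Delta_k\le1/(6\beta\gamma\mu)$, then every realization of (3.5) is well defined and satisfies $q_k\le1/2$. Every realization converges Q-superlinearly if $\Delta_k\to0$. Moreover, $Q=\sum_kq_k$ satisfies*

$$\mathbb EQ\le\mu\Big[(1+\beta/\tau)^nC_0+2\beta\gamma\sum_k\Delta_k\Big].\tag{3.10}$$

*In particular, if $\Omega<\infty$, $\Delta_k=0$ and $\tau=n\beta$, then*

$$d_k\le(Q/k)^kd_0\quad(k\ge1),\qquad\mathbb EQ\le3(1+n\beta\Lambda)C_0<\infty.$$

*Proof.* Take $\varepsilon=\varepsilon_\mu/\mu$ and put $t_k=d_k+\tau\|H(x^k)\|$. While $x^k\in B$, we have $d_k\le t_k\le\mu d_k$ and $y^k\in B(x^*,t_k)$. In particular $t_0\le\varepsilon_\mu$. If $t_k\le\varepsilon_\mu$, then (3.8) gives $d_{k+1}\le t_k/(2\mu)$. Hence $q_k\le1/2$ and $t_{k+1}\le t_k/2$. Thus every realization is well defined and satisfies (2.3). In what follows, terms with $d_k=0$ are omitted.

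By (3.7),

$$q_k\le\mu\frac{d_{k+1}}{t_k}\le2\beta\gamma\mu\Big[\frac{s(y^k)}{t_k}+(m+1)\omega(t_k)+\Delta_k\Big].\tag{3.11}$$

By Lemma 2.2, this tends to zero if $\Delta_k\to0$.

The ball from which $y^k$ is drawn lies in $B(x^*,t_k)$. By (3.6), the ratio of the larger radius to the smaller is at most $1+\beta/\tau$. Let $\mathcal F_k$ denote the history before $y^k$ is drawn. Since $s\ge0$,

$$\mathbb E\Big[\frac{s(y^k)}{t_k}\Bigm|\mathcal F_k\Big]\le(1+\beta/\tau)^n\,\frac{\bar s(t_k)}{t_k}.$$

Lemma 2.3 holds for every sequence satisfying (2.3), and so for every realization of $(t_k)$. Taking expectations and summing, we obtain

$$\mathbb E\sum_k\frac{s(y^k)}{t_k}\le(1+\beta/\tau)^nm(288L+8\Omega).$$

Together with (3.11) this proves (3.10). The last assertion follows from (1.2) and $(1+1/n)^n<3$. □

Two drawbacks remain. The method (3.5) evaluates $H$ twice per step. Also, as in [8], the radius $\varepsilon$ is not controlled by the constants in (2.2), (3.2) and (3.6).

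**Example 3.1.** For $\sigma>0$ let

$$H(x)=(x-2\sigma)+2\max\{x+\sigma,0\}-2\max\{x-\sigma,0\},\qquad x\in\mathbb R.$$

The solution is $0$. All the bounds above hold for every $R$, with constants independent of $\sigma$; in particular $\beta=1$, $\Lambda=3$ and $\omega=0$. Yet from any point with $|x^0|>\sigma$, the exact method (3.4) cycles between $2\sigma$ and $-2\sigma$.

The following method removes both drawbacks when $\beta$ and $\Lambda$ are known. Put

$$\lambda_k=\frac{\ln(k+3)}{k+3}.$$

These numbers decrease and are smaller than $1/2$. Start with $x^0$ and a positive number $r_0\ge\|H(x^0)\|$. Iteration $k$ is as follows.

*Step 1.* Choose $W_k\in\mathcal W(x^k)$ and compute $z^k=x^k-W_k^{-1}H(x^k)$. Draw $y$ uniformly from $B(z^k,\lambda_kr_k/(2\Lambda))$. If $\|H(y)\|\le\lambda_kr_k$, set $x^{k+1}=y$ and $r_{k+1}=\lambda_kr_k$, and skip Step 2.

*Step 2.* Draw points $y$ independently and uniformly from $B(x^k,2\beta r_k)$ until $\|H(y)\|\le r_k/2$. Set $x^{k+1}=y$ and $r_{k+1}=r_k/2$.

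**Theorem 3.3.** *Let $B=B(x^*,R)$ be any ball on which (2.2), (3.2) and (3.6) hold with $\Omega<\infty$. Let $x^0\in B$ and $r_0\le R/(3\beta)$. Then the method is almost surely well defined. There is a random variable $Z\ge0$ such that, almost surely and for every $k\ge1$,*

$$d_k\le\beta r_0\Big(\exp(1+4Z)\,\frac{\ln(k+3)}k\Big)^k,\tag{3.12}$$

*and $x^k$ is obtained by evaluating the system at no more than*

$$k+1+Z\,\frac{k+3}{\ln(k+3)}\tag{3.13}$$

*points. The expectation of $Z$ is bounded by a constant depending only on $n,m,L,\Omega,\beta,\gamma,\Lambda$.*

*Proof.* Note that $\beta\Lambda\ge1$. Suppose that $x^k\in B$ and $\|H(x^k)\|\le r_k\le r_0$. Then $d_k\le\beta r_k$ and $\|z^k-x^k\|\le\beta r_k$. So all points drawn in iteration $k$ lie in $B(x^*,3\beta r_k)\subset B$.

The ball $B(x^*,r_k/(2\Lambda))$ lies in $B(x^k,2\beta r_k)$, and all its points pass the test of Step 2. Each draw in that step therefore succeeds with probability at least $(4\beta\Lambda)^{-n}$. By induction, the method is almost surely well defined, and

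$$d_k\le\beta r_k,\qquad r_{k+1}\le r_k/2.$$

Let $\mathcal F_k$ denote the history up to the computation of $z^k$. Consider either step, and let $r'$ be the value it would assign to $r_{k+1}$. A point accepted in this step lies in $B(x^*,\beta r')$. Given $\mathcal F_k$, its distribution, restricted to the event that it is accepted in this step, has density at most $1/\operatorname{vol}B(0,r'/(2\Lambda))$. For Step 1 this is immediate. For Step 2 it holds because the accepted point is uniform on a set containing $B(x^*,r'/\Lambda)$. Thus, with $t_k'=\beta\lambda_kr_k$ and $t_k''=\beta r_k/2$,

$$\mathbb E\Big[\frac{s(x^{k+1})}{\beta r_{k+1}}\Bigm|\mathcal F_k\Big]\le(2\beta\Lambda)^n\Big[\frac{\bar s(t_k')}{t_k'}+\frac{\bar s(t_k'')}{t_k''}\Big].$$

Both $(t_k')$ and $(t_k'')$ satisfy (2.3). We use Lemma 2.3 for these sequences and Lemma 2.1 for $x^0$, and obtain

$$\mathbb E\sum_{k\ge0}\frac{s(x^k)}{\beta r_k}\le C_1:=2mL+2(2\beta\Lambda)^nm(288L+8\Omega).$$

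Now (3.7), with $t=\beta r_k$ and $\Delta=0$, gives

$$\mathbb E\sum_{k\ge0}\frac{\|z^k-x^*\|}{r_k}\le C_2:=2\beta^2\gamma\big[C_1+(m+1)\Omega\big].$$

Let $\nu_k$ be the number of points drawn in Step 2 of iteration $k$. If $\|z^k-x^*\|\le\lambda_kr_k/(2\Lambda)$, then Step 1 certainly succeeds and $\nu_k=0$. Otherwise $\lambda_k<2\Lambda\|z^k-x^*\|/r_k$. In both cases

$$\mathbb E[\lambda_k\nu_k\mid\mathcal F_k]\le2\Lambda(4\beta\Lambda)^n\frac{\|z^k-x^*\|}{r_k}.$$

Hence $Z=\sum_k\lambda_k\nu_k$ satisfies $\mathbb EZ\le2\Lambda(4\beta\Lambda)^nC_2$.

Since $(\lambda_k)$ decreases, $\sum_{l<k}\nu_l\le Z/\lambda_k$. This proves (3.13). It also shows that Step 2 is entered in at most $Z/\lambda_k$ of the first $k$ iterations. Using $1/\lambda_k\le k+3$, we conclude that

$$\frac{r_k}{r_0}\le\lambda_k^{-Z/\lambda_k}\prod_{l<k}\lambda_l\le\exp\big(Z(k+3)\big)\frac{(\ln(k+3))^k}{k!}.$$

As $k+3\le4k$ and $k!\ge k^k\exp(-k)$, this implies (3.12). □

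Let $N_{\rm det}(\varepsilon)$ be the least $N$ for which some deterministic local method achieves $\min_{k\le N}d_k\le\varepsilon$ on every system in $\mathcal P_\delta$. Define $N_{\rm ran}(\varepsilon)$ in the same way for randomized local methods, requiring success with probability at least $2/3$ on every system.

**Corollary 3.1.** *For fixed $n$ and $0<\delta\le1/(8\sqrt n)$, as $\varepsilon\to0$,*

$$N_{\rm det}(\varepsilon)\sim\frac{n+1}2\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)},\qquad N_{\rm ran}(\varepsilon)\sim\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

*The same holds for the subclass of systems with finite index sets of unrestricted size.*

*Proof.* Theorem 2.1 (1) with $x^0=0$ and (1.2) bound the best deterministic worst-case error after $N$ steps from above. Theorem 2.1 (3) bounds it from below. Both bounds have the form $\exp(-p^{-1}N\ln N+O(N))$.

Theorem 3.3 applies to $\mathcal P_\delta$ with $G$ the identity, $x^0=0$, $\beta=8/7$, $\Lambda=r_0=9/8$ and $R=4$. By Markov's inequality, with probability at least $2/3$ the variable $Z$ is below a constant depending only on $n$. On this event, $N$ evaluations give an error at most $\exp(-(1-o(1))N\ln N)$. Theorem 2.2 gives the matching lower bound.

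Solving for $N$ proves both formulas. The two lower bounds used here involve only finite index sets. □

**Remark 3.1.** Step 2 is a blind search, and our bound on $\mathbb EZ$ is exponential in $n$. The bound of Theorem 3.2 with $\tau=n\beta$ is polynomial, and it shows that randomization helps early as well.

Take $\delta=n^{-3/2}/11$, $\tau=8n/7$ and $\mu=1+9n/7$. By (2.7), exact steps on $\mathcal P_\delta$ satisfy (3.8) everywhere, so the proof of Theorem 3.2 applies from $x^0=0$. Hence, with probability at least $2/3$, the method (3.5) has $d_k\le(Cn^2/k)^k$ for all $k\ge1$. By Theorem 2.1 (3), every deterministic local method has $d_k\ge\frac18(cn^{-5/2})^k$ for all $k<2^{n+1}$ on some system of the same class. Here $C$ and $c$ are absolute positive constants. Thus a linear rate that no deterministic local method can improve for exponentially many steps is overtaken by (3.5) after polynomially many.

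## References

[1] *S. Artstein, V. Milman, S. Szarek, N. Tomczak-Jaegermann*: On convexified packing and entropy duality. Geom. Funct. Anal. *14* (2004), 1134–1141.

[2] *O. Bokanowski, S. Maroso, H. Zidani*: Some convergence results for Howard's algorithm. SIAM J. Numer. Anal. *47* (2009), 3001–3026.

[3] *J. Bolte, A. Daniilidis, A. Lewis*: Tame functions are semismooth. Math. Program. *117* (2009), 5–19.

[4] *J. V. Burke, A. S. Lewis, M. L. Overton*: A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. SIAM J. Optim. *15* (2005), 751–779.

[5] *V. Charisopoulos, D. Davis*: A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611.

[6] *R. M. Dudley*: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory *10* (1974), 227–236.

[7] *A. Fischer, M. Herrich, A. F. Izmailov, M. V. Solodov*: Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. Comput. Optim. Appl. *63* (2016), 425–459.

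[8] *Y. Gao*: Newton methods for solving two classes of nonsmooth equations. Appl. Math. *46* (2001), 215–229.

[9] *M. Kojima, S. Shindo*: Extension of Newton and quasi-Newton methods to systems of $PC^1$ equations. J. Oper. Res. Soc. Japan *29* (1986), 352–375.

[10] *A. Liu, R. Paes Leme, J. Schneider*: Optimal contextual pricing and extensions. Proc. ACM-SIAM Symposium on Discrete Algorithms, 2021.

[11] *R. Mifflin*: Semismooth and semiconvex functions in constrained optimization. SIAM J. Control Optim. *15* (1977), 959–972.

[12] *A. S. Nemirovsky, D. B. Yudin*: Problem Complexity and Method Efficiency in Optimization. Wiley, New York, 1983.

[13] *M. L. Puterman, S. L. Brumelle*: On the convergence of policy iteration in stationary dynamic programming. Math. Oper. Res. *4* (1979), 60–69.

[14] *L. Qi, J. Sun*: A nonsmooth version of Newton's method. Math. Programming *58* (1993), 353–367.

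[15] *T. Radzik*: Newton's method for fractional combinatorial optimization. Proc. 33rd IEEE Symposium on Foundations of Computer Science, 1992, 659–669.

[16] *S. M. Robinson*: Newton's method for a class of nonsmooth functions. Set-Valued Anal. *2* (1994), 291–305.

[17] *M. S. Santos, J. Rust*: Convergence properties of policy iteration. SIAM J. Control Optim. *42* (2004), 2094–2115.

[18] *A. C. Yao*: Probabilistic computations: toward a unified measure of complexity. Proc. 18th IEEE Symposium on Foundations of Computer Science, 1977, 222–227.

[19] Minimax-optimal root finding for monotone concave functions. Preprint, arXiv:2612.46638.
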